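# Zero-Inflated Bandits Are Harder Than Their Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero-inflated reward is the product of a binary variable and a non-zero value, and the value is seen only when the binary variable equals one. Wei, Wan, Shi and Song proposed learning the two parts separately and multiplying their indices. We determine what regret guarantees for the parts imply for the whole, for arbitrary function classes and adversarial contexts. If the value were always visible, the regrets would add, up to a factor of two. Because zeros hide the value, they do not. For $\alpha,\beta\in[1/2,1)$, parts with regrets $T^\alpha$ and $T^\beta$ yield regret $\tilde O(T^{1-(1-\alpha)(1-\beta)})$ through a black-box product method, and no algorithm does better in general. In particular, two $\sqrt T$ parts can force regret $T^{3/4}$, up to logarithms. For a regular binary part, the sharp exponent is $1-2(1-\alpha)(1-\beta)$. A polynomial gap persists under standard Gaussian noise, even when every non-zero probability is $1/2+o(1)$.

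## 1 Introduction

In advertising, pricing and mobile health, most rewards are zero. Wei et al. [1] introduced zero-inflated (ZI) bandits to exploit this. They write the reward as $R_t=X_tY_t$ and model two parts:

- **Binary part:** $Y_t$ records whether anything happens, such as a click or a sale. It is always observed.
- **Non-zero part:** $X_t$ is the value of that event. It is observed only if $Y_t=1$.

Their *product method* multiplies an upper confidence bound for each part. They state it as a template for general function classes. For generalized linear models, they prove a regret bound that is a sum of one term per part.

The template raises a basic question. If each part can be learned with small regret, can the ZI problem be learned with roughly the sum of the two regrets? We show that it cannot, and we identify the correct law.

| Setting | Regret exponent | At $\alpha=\beta=2/3$ |
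|---|---|---|
| $X_t$ always observed | $\max(\alpha,\beta)$ | $2/3$ |
| ZI, regular binary part | $1-2(1-\alpha)(1-\beta)$ | $7/9$ |
| ZI, arbitrary binary part | $1-(1-\alpha)(1-\beta)$ | $8/9$ |

*Table 1. Worst-case exponents when the parts have exponents $\alpha,\beta\in[1/2,1)$. Theorems 3.1 and 3.4 give the precise conditions.*

**Contributions.** First, we give a product method that accepts any two learners as black boxes. It extracts an index from each learner by varying the costs of the actions. It needs no confidence sets, no tail condition and no lower bound on the non-zero probability. Second, we prove matching lower bounds for all algorithms, which show that the selection bias caused by zeros has a polynomial price. Third, we identify what sets this price: the error of predicting the binary part. The cardinality of the non-zero class never enters.

**Related work.** The closest work is [1]. Its approach needs valid confidence bounds. These work well at small eluder dimension [2], but can be exponentially worse than randomized learners for general classes [3, 4]. Optimism in policy space repairs this for i.i.d. contexts [5]. Sums of fully observed components are treated through regression oracles in [6].

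The decision-estimation coefficient [7, 8] applies to general models. Its upper and lower bounds differ by the estimation complexity of the whole model, for example $\log|\mathcal H|+\log|\mathcal G|$. The effect studied here lies within that gap. Corralling [9] also combines black-box learners, but requires one of them to solve the entire problem. Chase and Mehalel [10] show that hidden label errors separate deterministic from randomized learners in apple tasting. Our lower bounds hold for randomized learners too.

We borrow several ideas. Learner-specific prices for a common decision come from Lindahl equilibrium [11]. Taking a median of copies is classical, and duplicated bandit learners appear in [12]. The cancellation in Appendix C.2 is modeled on lower bounds for missing data [13, 14]. Other tools are credited where they are used.

## 2 Zero-Inflated Contextual Bandits

**Setup.** Contexts and actions range over countable sets. A model specifies, for each pair $(x,a)$, a reward law with mean $f(x,a)\in[0,1]$. We denote a model by its mean function, although different models may share one.

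In round $t$, an adaptive adversary who knows the model presents a *query*. This consists of a context $x_t$, a finite feasible set $\mathcal A_t$ and known costs $c_t:\mathcal A_t\to[0,1]$. The agent plays $A_t\in\mathcal A_t\cup\{0\}$. Action $0$ is a *pass*, with no reward, cost or observation. Suppressing $x_t$, the regret is
$$\sum_{t=1}^T\Big[\max_{a\in\mathcal A_t\cup\{0\}}(f-c_t)(a)-(f-c_t)(A_t)\Big].$$
For a class $\mathcal F$ of any cardinality, $\mathcal R_{\mathcal F}(T)$ denotes the minimax expected regret. It is nondecreasing in $T$. It is also subadditive, since a learner can be restarted.

The binary part is a class $\mathcal H$ of Bernoulli models with means in $[0,p]$, where $0<p\le1$. The non-zero part is any class $\mathcal G$ of models whose rewards are almost surely non-zero. In the ZI problem, $(h,g)\in\mathcal H\times\mathcal G$ is unknown. Given the past and $(x_t,A_t)$, the variables $Y_t$ and $X_t$ are drawn independently from $h$ and $g$, and the agent sees $R_t=X_tY_t$. We write $\mathcal R_{\rm ZI}(T)$ for the minimax regret, and $\mathcal R_{\rm full}(T)$ for the same quantity when the agent sees both $X_t$ and $Y_t$.

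Some robustness of the parts to costs or feasible sets is needed for any positive result. Without it, $\mathcal H$ could be trivial because of a known action with $h=1$, even though that action has negligible value.

The symbol $\lesssim$ hides universal constants. The symbols $\tilde O$ and $\tilde\Omega$ also hide powers of $\log T$ and dependence on fixed parameters.

**Why direct combinations fail.** Valid confidence bounds hold however the data were selected, but they may be far too wide. Optimal learners instead draw their actions from carefully chosen distributions. If such a learner sees only the non-zero rounds, its distribution $\pi(a)$ is replaced by one proportional to $\pi(a)h(a)$. Since $h$ is unknown, this tilt cannot be undone exactly, and the learner's guarantee is lost.

### 2.1 Turning a learner into an index

Fix a copy of a learner with its current history, a context and a finite set $S$ of actions. Let $\varepsilon=1/T$. To *offer prices* $u\in[0,1]^S$, round each $u(a)$ independently and without bias to a neighboring multiple of $\varepsilon$. Delete the actions whose rounded price is $1$, and present the others with their rounded prices as costs.

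Let $\pi(a)$ be the probability that the copy then chooses $a$. It is continuous in $u$, and it vanishes when $u(a)=1$. Given a target $w:S\to[0,1]$ of total mass at most $1/2$, we say that $u$ *clears* $w$ if
$$\pi(a)\le w(a)\ \text{ for all }a\in S,\qquad\text{with equality whenever }u(a)>0.$$
Clearing prices act as approximate upper confidence bounds. Their error is measured by
$$L(u;w)=\tfrac12\max_{a\in S}\,(f(a)-u(a))_+ +\sum_{a\in S}w(a)\,(u(a)-f(a))_+ .$$

**Lemma 2.1.**

(i) If $u$ clears $w$, then $L(u;w)\le\rho+2\varepsilon$, where $\rho$ is the copy's expected one-round regret on this offer.

(ii) Let $M$ be odd, and let $U$ be the coordinatewise median of $u^1,\dots,u^M$. For every $G\subseteq[M]$ with $|G|\ge3M/4$,
$$L(U;w)\le\frac4M\sum_{j\in G}L(u^j;w).$$

To *feed* a copy an action and an observation, draw the rounded prices from their conditional law given that the copy chose this action. Then append the resulting round to its history. A copy that has reached its horizon is *retired*: it always passes and its history no longer changes.

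### 2.2 A black-box product method

A *predictor* maintains an estimate $\hat h_t\in[0,p]$ at all context–action pairs. An adversary who sees its state picks a pair $z_t$, and the predictor observes a Bernoulli$(h(z_t))$ variable. We call $\mathcal E\ge\log(2T)$ a *prediction budget* if some predictor satisfies
$$\sum_{t\le T}\Big(\sqrt{h(z_t)}-\sqrt{\hat h_t(z_t)}\Big)^2\le\mathcal E$$
with probability at least $1-2/T$, for every $h\in\mathcal H$ and every adversary.

The algorithm corrects the tilt approximately, using $\hat h_t$. It spreads the remaining bias over many copies and takes their median.

> **Algorithm 1.** Let $M$ be the least odd integer with $M\ge12000\,\mathcal E$, and let $n=\lceil16pT/M\rceil+8$. Copy $0$ is a learner for $\mathcal H$ with horizon $T$ and regret at most $\mathcal R_{\mathcal H}(T)+1$. Copies $1,\dots,M$ are learners for $\mathcal G$ with horizon $n$ and regret at most $r=\mathcal R_{\mathcal G}(n)+1$. In round $t$:
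>
> 1. For prices $u^0,\dots,u^M$ on $\mathcal A_t$, let $U$ be the median of $u^1,\dots,u^M$. Set $I(a)=u^0(a)U(a)-c_t(a)$ and $I(0)=0$. Define the distribution $P(a)\propto(|\mathcal A_t|+1)^{I(a)/\varepsilon}$ on $\mathcal A_t\cup\{0\}$.
> 2. Choose the prices so that $u^0$ clears $w^0=P/2$ and every other $u^j$ clears $w=P\hat h_t/(2p)$. Let $\pi^j$ be the choice probabilities of copy $j$.
> 3. Play $A_t\sim P$. If $A_t\neq0$, update the predictor with $Y_t$.
> 4. With probability $\pi^0(A_t)/P(A_t)$, feed $(A_t,Y_t)$ to copy $0$. Otherwise feed it a pass.
> 5. Draw $J$ uniformly from $[M]$. Feed copy $J$ a pass with probability $\frac p2\pi^J(0)$, feed it $(A_t,R_t)$ with probability $Y_t\,\dfrac{p\,\pi^J(A_t)}{2P(A_t)\hat h_t(A_t)}$, and otherwise leave it idle.

Ratios are read as zero if $A_t=0$ or the denominator vanishes. The two probabilities in Step 5 are at most $1/2$ and $1/4$.

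**Lemma 2.2.** The prices in Step 2 exist and can be chosen measurably.

## 3 Theory

### 3.1 Regret upper bounds

When nothing is hidden, the regrets add.

**Theorem 3.1.** For all classes, $\mathcal R_{\rm full}(T)\le2\mathcal R_{\mathcal H}(T)+2\mathcal R_{\mathcal G}(T)$.

This is tight within a factor of four whenever both classes contain the constant $1$. For the ZI problem we prove the following.

**Theorem 3.2.** For all classes and every prediction budget $\mathcal E$, Algorithm 1 gives
$$\mathcal R_{\rm ZI}(T)\lesssim\mathcal R_{\mathcal H}(T)+\mathcal E\,\Big(1+\mathcal R_{\mathcal G}\big(\lceil pT/\mathcal E\rceil\big)\Big).$$

In effect, the non-zero part is learned $\mathcal E$ times over, each time from a $1/\mathcal E$ share of the data. The next lemma supplies budgets, two of them from regret guarantees alone.

**Lemma 3.3.** For a universal constant $C$, each of the following is a prediction budget.

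(i) $C\log(2|\mathcal H|T)$, if $\mathcal H$ is finite.

(ii) $C(1+\mathcal R_{\mathcal H}(T))\log(2T)$, for every $\mathcal H$.

(iii) $Cp_*^{-2}A^2T^{2\alpha-1}\log^2(2T)$, if all means in $\mathcal H$ lie in $[p_*,1-p_*]$ and $\mathcal R_{\mathcal H}(n)\le An^\alpha$ for all $n\le T$. Here $A\ge1$ and $\alpha\in[1/2,1)$.

### 3.2 Matching lower bounds

**Theorem 3.4 (main result).** Fix $\alpha,\beta\in[1/2,1)$, and suppose that $\mathcal R_{\mathcal G}(n)=\tilde O(n^\beta)$ for all $n\le T$.

(a) *Arbitrary binary part.* If $\mathcal R_{\mathcal H}(T)=\tilde O(T^\alpha)$, then
$$\mathcal R_{\rm ZI}(T)=\tilde O\big(T^{1-(1-\alpha)(1-\beta)}\big).$$

(b) *Regular binary part.* If the means in $\mathcal H$ are bounded away from $0$ and $1$ by a constant, and $\mathcal R_{\mathcal H}(n)=\tilde O(n^\alpha)$ for all $n\le T$, then
$$\mathcal R_{\rm ZI}(T)=\tilde O\big(T^{1-2(1-\alpha)(1-\beta)}\big).$$

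Both exponents are sharp. In each case and for every large $T$, there are finite classes that satisfy the hypotheses and obey the corresponding $\tilde\Omega$ bound.

The example for (a) has $\log|\mathcal H|=\tilde O(T^\alpha)$, so Theorem 3.2 is also sharp with budget (i). Both examples have a noiseless non-zero part. The gap survives Gaussian noise.

**Theorem 3.5.** For every large $T$ there are finite classes, with $X_t\sim\mathcal N(g(x_t,A_t),1)$ and $|h-1/2|\le T^{-1/6}$, such that
$$\mathcal R_{\mathcal H}(T)+\mathcal R_{\mathcal G}(T)+\mathcal R_{\rm full}(T)=\tilde O(T^{5/6}),\qquad \mathcal R_{\rm ZI}(T)\ge T/32.$$

All the hard ZI instances use a fixed action set, zero costs and contexts chosen in advance. The parts are easy even against adaptive costs and feasible sets.

Revealing either model removes the difficulty. If $h$ is known, Theorem 3.2 with budget (i) gives regret $\tilde O(1+\mathcal R_{\mathcal G}(T))$. If $g$ is known, the hidden values can be simulated and Theorem 3.1 applies.

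## 4 Discussion

The additive regret in [1] does not extend to general classes. In our examples, the non-zero part is easy because random actions carry clues about the best action. A visible restriction of the action set cannot remove these clues without exposing a short list of candidates. An unknown binary part can remove them while revealing almost nothing.

**Limitations and open problems.** Algorithm 1 computes a fixed point, and we make no claim of computational efficiency. The hard classes depend on $T$. We do not determine the sharp exponents for a single pair of classes as $T\to\infty$, or under the restriction to unit Gaussian noise.

**Broader implications.** Many hierarchical rewards show a later stage only when an earlier one succeeds. Our results show that regret bounds for the separate stages can understate the difficulty of such a system by a polynomial factor.

## Appendix A. Proofs of Supporting Lemmas

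**Proof of Lemma 2.1.** Let $V=\max_a(f(a)-u(a))_+$. Deleting an action of rounded price $1$ does not change the best net reward, because the pass is available. Hence
$$\rho\ge V+\sum_{a\in S}\pi(a)(u(a)-f(a))-2\varepsilon.$$
If $u(a)>f(a)$, then $\pi(a)=w(a)$. The other terms of the sum total at least $-V/2$, since $\pi$ has mass at most $1/2$ on $S$. This proves (i).

For each $a$, at least $M/4$ members of $G$ have $u^j(a)\le U(a)$, and at least $M/4$ have $u^j(a)\ge U(a)$. Apply the first fact at the maximizer in $L(U;w)$, and the second to each term of its sum. This proves (ii). ∎

**Proof of Lemma 2.2.** Write $w^j$ for the target of copy $j$. Replace each $u^j(a)$ by the projection of $u^j(a)+\pi^j(a)-w^j(a)$ onto $[0,1]$. This is a continuous map of a cube into itself, so it has a fixed point by Brouwer's theorem.

At a fixed point, $\pi^j(a)\le w^j(a)$ if $u^j(a)=0$, and equality holds if $0<u^j(a)<1$. If $u^j(a)=1$, then $0=\pi^j(a)\ge w^j(a)$, which is again equality. The map is measurable in the history, so the Kuratowski–Ryll-Nardzewski theorem gives a measurable selection. ∎

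We need three further tools.

**Remaining regret.** Fix the true model. For a copy with history $H$, let $v(H)\ge0$ be its largest expected remaining regret over adversaries whose costs are multiples of $\varepsilon$. There are countably many such queries, so backward induction defines $v$ measurably. Its initial value is at most the copy's regret guarantee. Suppose the copy is fed an action drawn from $\pi$, with an observation from the true model. Then its new history $H'$ satisfies
$$\rho+\mathbb E\,v(H')\le v(H).\tag{1}$$
For a retired copy we set $\rho=v=0$.

**Chernoff bounds.** Let $W_t\in[0,1]$ be adapted, with conditional means $m_t$. Each of the following holds with probability at least $1-1/T$:
$$\sum_t W_t\le2\sum_t m_t+\log T,\qquad \sum_t m_t\le2\sum_t W_t+2\log T.\tag{2}$$
Indeed, the conditional means of $e^{W_t}$ and $e^{-W_t}$ are at most $e^{2m_t}$ and $e^{-m_t/2}$.

**Lemma A.1 (change of measure).** Let $\mu,\nu$ be probability laws, and let $H^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. If $0\le\xi\le B$ and $\mathbb E_\mu\xi\le1$, then $\mathbb E_\nu\sqrt\xi\le1+(1+\sqrt B)H^2$.

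*Proof.* Put $y=\sqrt\xi-1$, so that $\mathbb E_\mu(y+y^2/2)\le0$. In terms of densities, write $\sqrt\nu=\sqrt\mu+D$. Then
$$\nu y=\mu y+2\sqrt\mu\,Dy+D^2y\le\mu(y+y^2/2)+(1+\sqrt B)D^2.$$
Integrating gives the claim. ∎

## Appendix B. Proofs of the Regret Upper Bounds

### B.1 Proof of Theorem 3.1

The distribution $P$ satisfies $\sum_aP(a)I(a)\ge\max_aI(a)-\varepsilon$. Also,
$$u^0U-hg=U(u^0-h)+h(U-g).$$
Apply this identity at the optimal action and at the played action. The conditional expected regret of round $t$ is then at most
$$\varepsilon+2L^h_t+p\max_a(g-U)_+(a)+\sum_{a\in\mathcal A_t}P(a)h(a)(U-g)_+(a),\tag{3}$$
where $L^h_t$ is $L(u^0;P/2)$ for the mean function $h$.

In Step 4, copy $0$ is fed an action with law exactly $\pi^0$. So (1) and Lemma 2.1 bound $\mathbb E\sum_tL^h_t$ by its regret guarantee plus $2\varepsilon T$.

When $X_t$ is always observed, use a single copy for $\mathcal G$, with horizon $T$ and target $P/2$. Feed it as in Step 4. The last two terms of (3) are at most $2L(U;P/2)$ for the mean function $g$, and the same bound applies to them. The total regret is at most twice the sum of the two guarantees, plus $9\varepsilon T$. This argument allows any $\varepsilon$ with $1/\varepsilon$ an integer. Let $\varepsilon\to0$, and let the guarantees approach the minimax values. ∎

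### B.2 Proof of Theorem 3.2

Let $d_t=\sum_{a\in\mathcal A_t}P(a)\big(\sqrt{h(a)}-\sqrt{\hat h_t(a)}\big)^2$. Let $L^g_t\le1$ be $L(U;w)$ for the mean function $g$. Since $h\le2\hat h_t+2(\sqrt h-\sqrt{\hat h_t})^2$, the quantity (3) is at most
$$\varepsilon+2L^h_t+4pL^g_t+2d_t.\tag{4}$$
As above, $\mathbb E\sum_tL^h_t\le\mathcal R_{\mathcal H}(T)+3$. The budget gives $\mathbb E\sum_td_t\le\mathcal E+2$. By (2), we also have $\sum_td_t\le4\mathcal E$ with probability at least $1-3/T$. It remains to bound $\mathbb E\sum_tpL^g_t$.

**Step 1: the bias in one round.** Condition on the past, the query and $J=j$. Define the *ideal law* to feed each $a\in\mathcal A_t\cup\{0\}$ with probability $\frac p2\pi^j(a)$, and otherwise to leave the copy idle.

The actual law multiplies the probability of each $a\ne0$ by $h(a)/\hat h_t(a)$. It leaves the probability of a pass unchanged. Given the action fed, the rounded prices and the observation have the same law in both cases, because $X_t$ and $Y_t$ are conditionally independent.

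Since $\pi^j\le P\hat h_t/(2p)$ on $\mathcal A_t$, the actions $a\neq0$ contribute at most $d_t/4$ to $H^2$. Their total masses $m,m'$ under the two laws are at most $p/4$. Both idle probabilities are at least $1/4$, and they differ by $|m-m'|$. The idle outcome therefore contributes at most $(\sqrt m-\sqrt{m'})^2$, which is at most $d_t/4$ by the triangle inequality. Thus $H^2\le d_t/2$.

**Step 2: most copies stay good.** Let $Z^j$ be the sum of the expected one-round regrets $\rho^j_t$ over the rounds in which copy $j$ has been fed. Let $v^j$ be its remaining regret. With $B=2^{24}$, define
$$\Psi=\prod_{j=1}^M\min\Big\{B,\;1+\frac{Z^j+v^j}{r}\Big\}.$$
Initially $\Psi\le2^M$. A round changes at most one factor, so it multiplies $\Psi$ by some $\xi\le B$. Under the ideal law, (1) and Jensen's inequality give $\mathbb E\xi\le1$. By Lemma A.1, the process $\sqrt\Psi\exp(-2049\sum_td_t)$ is a supermartingale under the actual law.

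If at least $M/8$ copies end with $Z^j\ge Br$, then $\sqrt\Psi\ge2^{3M/2}$. The probability that this happens together with $\sum_td_t\le4\mathcal E$ is at most $2^{-M}e^{8196\mathcal E}\le1/T$.

Step 5 feeds a copy with conditional probability at most $p$. By (2), with probability at least $1-1/T$ it does so at most $2pT+\log T\le nM/8$ times. In that case at most $M/8$ copies retire.

Let $G_t$ be the set of unretired copies with $Z^j<Br$ at the start of round $t$. We have shown that $|G_t|\ge3M/4$ for all $t$, with probability at least $1-5/T$.

**Step 3: summing over rounds.** Since $\rho^j_t\le2$, the sum $Z^j$ grows by at most $Br+2$ during the rounds with $j\in G_t$. Since $\pi^j(0)\ge1/2$, copy $j$ is fed with conditional probability at least $p/(4M)$. Hence
$$\mathbb E\sum_t\frac p{4M}\sum_{j\in G_t}\rho^j_t\le M(Br+2).$$
Lemma 2.1 and Step 2 now give $\mathbb E\sum_tpL^g_t\le16M(Br+2)+13$. Finally, $M\lesssim\mathcal E$ and $n\le24\lceil pT/\mathcal E\rceil$, so $r\le1+24\mathcal R_{\mathcal G}(\lceil pT/\mathcal E\rceil)$. Substituting into (4) completes the proof. ∎

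### B.3 Proof of Lemma 3.3

Clipping a prediction to $[0,p]$ only reduces its error, so we ignore that constraint.

**(i)** Predict the posterior mean under the uniform prior. Let $\Lambda_t$ be the ratio of the predicted to the true probability of $Y_t$. Then $\prod_t\Lambda_t\ge1/|\mathcal H|$. The conditional mean of $\sqrt{\Lambda_t}$ is at most $\exp(-\frac12(\sqrt h-\sqrt{\hat h_t})^2)$, evaluated at $z_t$. By Markov's inequality, the total error is at most $\log|\mathcal H|+2\log T$ with probability at least $1-1/T$.

**(ii)** Let $M$ be the least odd integer with $M\ge\log(2T)$. Use $M$ copies of a learner for $\mathcal H$ with horizon $T$ and guarantee $r=\mathcal R_{\mathcal H}(T)+1$. To predict at $(x,a)$, offer the single action $a$, find prices that clear the target $1/2$, and output their median $U$. Here $L(U;1/2)=|U-h|/2$. Once $z_t$ is chosen, pick one copy uniformly and let it act on its offer, showing it $Y_t$ if it does not pass.

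There is no bias, so $\Psi$ from Step 2 is a supermartingale. The probability that $M/8$ or more copies reach $Z^j\ge Br$ is at most $4^{-M}\le1/T$. Apply (2) to half the increments of the sums $Z^j$ with $j\in G_t$. With probability at least $1-1/T$,
$$\sum_t\frac1M\sum_{j\in G_t}\rho^j_t\le2M(Br+2)+4\log T.$$
On both good events, Lemma 2.1 gives $\sum_t|U-h|(z_t)\lesssim r\log(2T)$. The claim follows from $(\sqrt U-\sqrt h)^2\le|U-h|$.

**(iii)** We adapt the expert construction of [15, 16], using gapped trees similar to those in [17]. We may assume $T\ge56$. Put $\eta=9AT^{\alpha-1}$, and divide $[0,1]$ into $T^2$ equal cells.

Let $V\subseteq\mathcal H$ be nonempty, and let $\Delta\in\{\eta,2\eta,4\eta,\dots\}\cap(0,1]$. A *$\Delta$-tree* in $V$ is a complete binary tree with two properties. Each internal node carries a point $z$ and two cells whose distance lies in $[2\Delta,4\Delta)$. For each root-to-leaf path, some $h\in V$ takes its values in the cells selected by that path. Let $d_\Delta(V)$ be the greatest depth of such a tree, and let $\dim V=\sum_\Delta d_\Delta(V)$.

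*Bounding the dimension.* Given a $\Delta$-tree of depth $d$, an adversary follows a uniformly random path. At each node it offers $z$ alone for $k=\lceil p_*/(72\Delta^2)\rceil$ rounds, at a cost midway between the two cells. It stops after $n=\min(dk,T)$ rounds. Each wrong decision to play or pass costs at least $\Delta$.

Replace each true mean by a fixed representative of its cell in $[p_*,1-p_*]$. This changes the law of the interaction by at most $1/T$ in total variation. After the change, the turn at a node is a fair coin, independent of the past on arrival.

The two representatives at a node differ by at most $6\Delta$, so $k-1$ observations have Kullback–Leibler divergence at most $1$. By Pinsker's inequality, each decision in the original interaction is wrong with probability at least $1/7-1/T\ge1/8$. Thus $\Delta n/8\le An^\alpha$.

Since $\Delta\ge\eta$, this rules out $n=T$. Therefore $n=dk$, and
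$$d\le\frac{72\Delta^2}{p_*}\Big(\frac{8A}\Delta\Big)^{1/(1-\alpha)}\le\frac{72\eta^2T}{p_*},$$
where the last step uses $\alpha\ge1/2$. Summing over scales gives $\dim\mathcal H\lesssim p_*^{-1}\eta^2T\log T$.

*Constructing experts.* Given $V$ and $z$, call a cell *full* if the members of $V$ with $h(z)$ in that cell form a nonempty set of dimension $\dim V$. Two full cells at distance at least $2\eta$ would produce a deeper $\Delta$-tree for some $\Delta$. So any two points in full cells differ by at most $4\eta$.

An expert starts with $V=\mathcal H$ and predicts a point of a full cell, or $1/2$ if there is none. It also has a list of at most $\dim\mathcal H$ rounds, each with a prescribed cell. In those rounds it predicts a point of that cell and restricts $V$ to it. There are $N\le(1+T^3)^{\dim\mathcal H}$ experts.

Consider the expert that is given the true cell whenever that cell is not full. Each such restriction lowers the dimension, so its list is short enough. This expert is within $4\eta$ of $h$ in every round.

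*Aggregating.* For square loss on $[0,1]$, exponential weights has regret at most $2\log N$ against $N$ experts [18, Section 3.3]. For any predictable sequence $e_t$, write $h_t=h(z_t)$ and note that
$$\sum_t\big[(e_t-Y_t)^2-(h_t-Y_t)^2\big]=\sum_t(e_t-h_t)^2-2\sum_t(e_t-h_t)(Y_t-h_t).$$
By Hoeffding's lemma, with probability at least $1-\delta$ the last term has absolute value at most $\frac12\sum_t(e_t-h_t)^2+\log(2/\delta)$. Apply this to the aggregate and to all experts, with $\delta=1/((N+1)T)$. We obtain
$$\sum_t(\hat h_t(z_t)-h_t)^2\lesssim\eta^2T+\log(2NT).$$
Since $(\sqrt h-\sqrt{\hat h})^2\le(h-\hat h)^2/p_*$, the claim follows. ∎

The upper bounds in Theorem 3.4 now follow from Theorem 3.2. Take $\mathcal E=T^\alpha$ in (a) and $\mathcal E=T^{2\alpha-1}$ in (b), up to logarithmic factors. In (b), the term $T^\alpha$ is absorbed because $\beta\ge1/2$.

## Appendix C. Proofs of the Regret Lower Bounds

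Throughout, $T$ is large and there are $K=2T$ actions.

### C.1 A non-zero part with clues

Fix $0<2\zeta\le\Delta\le1/4$. For each *secret* $s\in[K]$, let $\mathcal P_s$ be a finite set of *patterns* $\ell:[K]\to[-1,1]$. A model in $\mathcal G$ consists of a secret $s$ and an arbitrary pattern $\ell_x\in\mathcal P_s$ for each context. Its means are
$$g(x,s)=\tfrac12+\Delta,\qquad g(x,a)=\tfrac12+\zeta\ell_x(a)\quad(a\ne s).$$
The noise is either zero or standard Gaussian. In the Gaussian case we take $\Delta=1/4$.

Write $\mathbb E_{S,\ell}$ for expectation when $a$ is uniform on $S$ and $X$ equals $\frac12+\zeta\ell(a)$ plus noise. Call $\mathcal G$ *$Q$-searchable* if there are scores $\phi_s(a,X)\in[-\frac12,1]$ and exceptional sets $E(S)\subseteq S$, with $|E(S)|\le Q$, such that for every nonempty $S\subseteq[K]$:

- **(S1)** $\mathbb E_{S,\ell}\log(1+\phi_s)\ge1/Q$ for all $s\in S\setminus E(S)$ and $\ell\in\mathcal P_s$.
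- **(S2)** If $E(S)\ne S$, then $\sum_{s'}(\mathbb E_{S,\ell}\,\phi_{s'})_+\le1$ for every pattern $\ell$ of every secret.

**Lemma C.1.** If $\mathcal G$ is $Q$-searchable, then for all $n\le T$,
$$\mathcal R_{\mathcal G}(n)\lesssim\Delta\min\{n,\sqrt{Qn}\}\log T+\zeta n.$$

*Proof.* The *default* action attains $b=\max\{0,\max_a(\frac12-c_t(a))\}$, and may be the pass. A *contender* is a feasible action with $\frac12+\Delta-c_t(a)\ge b$. Playing the default or a contender has regret at most $3\Delta$. If $s$ is not a contender, the default has regret at most $2\zeta$. For $n\le Q$, always play the default.

For $n>Q$, give every action weight $1$. *Marking* an action sets its weight to zero and schedules $n_0$ test plays of it. Whenever a contender has a pending test, play such a contender. After an action's last test, declare it the secret if its test average exceeds $\frac12+\frac34\Delta$. From then on, act greedily as if that action had mean $\frac12+\Delta$ and all others had mean $\frac12$.

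A correct declaration leaves regret at most $2\zeta$ per round. Without noise, $n_0=1$ makes every test correct. With Gaussian noise, $n_0=O(\log T)$ does so with probability at least $1-1/T$. Failures then contribute at most $2$ to the expected regret, which is absorbed since $\Delta=1/4$.

In any other round, let $S$ be the set of unmarked contenders. If $S$ is nonempty, *explore* with probability $\nu=\sqrt{Q/n}$, choosing uniformly among three moves:

1. Mark a uniform member of $E(S)$, if there is one.
2. Mark a member of $S$ of largest weight.
3. Play a uniform $a\in S$ and observe $X$. Multiply the weight of each $s'\in S\setminus E(S)$ by $1+\phi_{s'}(a,X)$. Then mark $a$.

In these rounds, play the default unless move 3 is chosen.

Let $W$ be the total weight, $W_s$ the weight of the secret, and $W_{\max}$ the largest weight in $S$. Put $\Lambda=1+\log(W/W_s)$ while $s$ is unmarked, and $\Lambda=0$ afterwards. While $s$ is unmarked, the moves act as follows.

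- Move 1 never raises $\Lambda$. If $s\in E(S)$, it lowers $\Lambda$ by at least $1/Q$ in expectation.
- Move 2 lowers $\Lambda$ by at least $W_{\max}/W$, whether or not it marks $s$.
- In move 3, we can only overestimate the new $\Lambda$ by omitting the marking and, if $a=s$, drawing $X$ from the pattern. By (S2) and Jensen's inequality, $\log W$ then rises by at most $W_{\max}/W$ in expectation. If $s\in S\setminus E(S)$, then $\log W_s$ rises by at least $1/Q$ in expectation, by (S1). Otherwise $W_s$ is unchanged.

So an exploration never raises $\Lambda$ in expectation, and lowers it by at least $1/(3Q)$ if $s\in S$. The expected number of rounds with $s\in S$ is therefore at most $3Q(1+\log K)/\nu$. The expected number of explorations and tests is at most $(n_0+1)\nu n$. When all tests are correct, every remaining round has regret at most $2\zeta$. Adding these contributions proves the lemma. ∎

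In the noiseless constructions we take
$$\Delta=Q^{\beta-1}/4,\qquad\zeta=\Delta/T.\tag{5}$$
Since $\min\{n,\sqrt{Qn}\}\le Q^{1-\beta}n^\beta$, Lemma C.1 then gives $\mathcal R_{\mathcal G}(n)=\tilde O(n^\beta)$ for all $n\le T$.

### C.2 Proof of Theorem 3.5 and of the lower bound in Theorem 3.4(b)

**Step 1: the non-zero part.** Let $N$ be odd with $3\le N\le T$, and let $\eta=1/N$. Fix $b:\mathbb Z_N\to\{\pm1\}$ with average $\eta$. For each pair $(s,a)$, draw a sign $\tau_s(a)$ and a residue $\chi_s(a)\in\mathbb Z_N$, all independently and uniformly. Define
$$\mathcal P_s=\{\,a\mapsto\tau_s(a)\,b(\chi_s(a)+i)\;:\;i\in\mathbb Z_N\}.$$
Put $k=\lceil32N^2\log(4NK)\rceil$, and write $\operatorname{av}_S$ for the average over $a\in S$. We claim that some draw has both of the following properties for every $S$ with $|S|\ge k$.

- **(D1)** Fewer than $k$ secrets $s$ have $\operatorname{av}_Sb(\chi_s+i)<\eta/2$ for some $i$.
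- **(D2)** For every $\ell\in\{\pm1\}^S$, we have $\sum_s(\operatorname{av}_S\tau_s\ell-\eta/4)_+\le4N\log(32K)$.

Fix $S$ of size $j\ge k$. By Hoeffding's inequality, a given secret is counted in (D1) with probability at most $Ne^{-\eta^2j/8}\le K^{-1}e^{-\eta^2j/16}$. By independence across secrets, (D1) fails for $S$ with probability at most $e^{-k\eta^2j/16}\le(4K)^{-j}$. Summing over all $S$ gives at most $1/3$.

For (D2), fix $\ell$ as well. For each $s$,
$$\mathbb E\exp\Big(\frac{\eta j}4\big(\operatorname{av}_S\tau_s\ell-\eta/4\big)_+\Big)\le1+e^{-\eta^2j/32}\le1+\frac1K.$$
By independence and Markov's inequality, (D2) fails for $(S,\ell)$ with probability at most $e(32K)^{-j}$. There are at most $(2K)^j$ such pairs of size $j$, so the total is at most $e/15<1/3$. This proves the claim, and we fix such a draw.

For a sign pattern $\ell$, the variable $\operatorname{sign}(X-\frac12)$ has mean $\theta\ell(a)$ given $a$. Here $\theta=1$ without noise, and $\theta=\mathbb P(|\mathcal N(0,1)|\le\zeta)\asymp\zeta$ with Gaussian noise. Set
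$$\lambda=\frac{\theta\eta}{8\log(32K)},\qquad\phi_s(a,X)=\lambda\Big(\tau_s(a)\operatorname{sign}(X-\tfrac12)-\frac{\theta\eta}4\Big).$$
If $|S|<k$, let $E(S)=S$. Otherwise, let $E(S)$ consist of the members of $S$ counted in (D1).

Property (D2) gives (S2). In the situation of (S1), we have $\mathbb E\phi_s\ge\lambda\theta\eta/4$ and $\phi_s^2\le2\lambda^2\le\lambda\theta\eta/8$. Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, it follows that $\mathbb E\log(1+\phi_s)\ge\lambda\theta\eta/8$. Hence $\mathcal G$ is $Q$-searchable with $Q\asymp N^2\theta^{-2}\log T$.

**Step 2: the binary part.** The context set is $[T]$. Let $\mathcal H$ contain all functions with values in $\{(1-\eta)/2,(1+\eta)/2\}$. Acting as if $h=1/2$ shows that $\mathcal R_{\mathcal H}(n)\le\eta n$.

**Step 3: the zeros cancel the clues.** Draw $s$ uniformly, and draw $i_1,\dots,i_T\in\mathbb Z_N$ independently and uniformly. Give context $x$ the pattern with shift $i_x$, and set
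$$h(x,s)=\frac{1+\eta}2,\qquad h(x,a)=\frac{1-\eta\,b(\chi_s(a)+i_x)}2\quad(a\ne s).$$
In round $t$, present context $t$ with all actions at zero cost.

Suppose the agent plays $a\ne s$. Given $s$ and the past, the sign $b(\chi_s(a)+i_t)$ equals $\sigma\in\{\pm1\}$ with probability $(1+\sigma\eta)/2$. The probability of this sign together with $Y_t=1$ is
$$\frac{1+\sigma\eta}2\cdot\frac{1-\sigma\eta}2=\frac{1-\eta^2}4.$$
So the reward is zero with probability $(1+\eta^2)/2$. Otherwise it is $\frac12\pm\zeta$ plus noise, with a fair sign. This law does not depend on $s$ or on the past.

The agent therefore plays $s$ within $T$ rounds with probability at most $T/K=1/2$. Every other choice has regret at least $(\Delta-\zeta)/2\ge\Delta/4$. Hence $\mathcal R_{\rm ZI}(T)\ge\Delta T/8$.

**Step 4: parameters.** For Theorem 3.4(b), use no noise, let $N$ be the least odd integer at least $T^{1-\alpha}$, and apply (5). Then $h\in[1/3,2/3]$ and $\mathcal R_{\mathcal H}(n)\le n^\alpha$ for $n\le T$. Since $Q=\tilde O(T^{2(1-\alpha)})$, we get $\Delta T=\tilde\Omega(T^{1-2(1-\alpha)(1-\beta)})$.

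For Theorem 3.5, use Gaussian noise, $\Delta=1/4$ and $\zeta=T^{-1/6}$. Let $N$ be the least odd integer at least $T^{1/6}$. Then $Q=\tilde O(T^{2/3})$, so both parts have regret $\tilde O(T^{5/6})$, while $\mathcal R_{\rm ZI}(T)\ge T/32$. Theorem 3.1 bounds $\mathcal R_{\rm full}(T)$. ∎

### C.3 Proof of the lower bound in Theorem 3.4(a)

**Step 1: the non-zero part.** Use no noise. Take a prime $q\asymp T^{1-\alpha}$ with $q\ge16$, and put
$$k=\lceil64q\log(Kq)\rceil,\qquad D=\lceil k\log_q(Kq)\rceil+1.$$
Since $q^D>(Kq)^k$, we can greedily choose $\mathbf u_1,\dots,\mathbf u_K\in\mathbb F_q^D$ so that any $k$ of them are linearly independent. Draw $\mathbf v_1,\dots,\mathbf v_K\in\mathbb F_q^D$ independently and uniformly. Define
$$\mathcal P_s=\Big\{a\mapsto\frac sK\,\mathbf 1\{\langle\mathbf u_s,\mathbf v_a\rangle=i\}\;:\;i\in\mathbb F_q\Big\},\qquad\phi_s=\mathbf 1\Big\{X=\frac12+\frac{\zeta s}K\Big\}.$$
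Since $\sum_s\phi_s\le1$, condition (S2) holds.

Fix $k$ distinct secrets, with a value $i_s$ for each. For an action $a$, count the secrets among them with $\langle\mathbf u_s,\mathbf v_a\rangle=i_s$. These counts are independent Binomial$(k,1/q)$ variables. Call $a$ *poor* if its count is at most $3k/(4q)$, which has probability at most $e^{-k/(32q)}$.

The probability that some choice of secrets and values has $k$ or more poor actions is at most
$$(Kq)^k\big(Ke^{-k/(32q)}\big)^k<1.$$
Fix a draw for which this never happens.

Call $s$ *deficient* for $S$ if $\langle\mathbf u_s,\mathbf v_a\rangle$ takes some value in $\mathbb F_q$ with frequency below $1/(2q)$ on $S$. Suppose $k$ secrets are deficient. With the corresponding values, the average count on $S$ is below $k/(2q)$. Then more than a third of $S$ is poor, so $|S|<3k$.

Let $E(S)=S$ if $|S|<3k$. Otherwise, let $E(S)$ be the set of deficient members of $S$, of which there are fewer than $k$. In the situation of (S1), $\mathbb E\log(1+\phi_s)\ge(\log2)/(2q)$. So $\mathcal G$ is $Q$-searchable with $Q=3k=\tilde O(T^{1-\alpha})$. Choose $\Delta$ and $\zeta$ by (5).

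**Step 2: the binary part.** Put $J=\lceil8T/q\rceil$ and $m=\lceil(J+2)\log_q(T+1)\rceil+2$. The context set is $\mathbb F_q^m$, and $\mathcal H$ consists of the functions
$$h_{\mathbf u,\mathbf w}(x,a)=\mathbf 1\{\langle\mathbf u,\mathbf v_a\rangle\ne\langle\mathbf w,x\rangle\},\qquad(\mathbf u,\mathbf w)\in\mathbb F_q^{D+m}.$$
A learner estimates $h(x,a)$ as $0$ if $(\mathbf v_a,-x)$ lies in the span of the vectors at which it has seen zeros, and as $1$ otherwise. It acts greedily on this estimate, which is never below $h$.

The learner incurs regret, at most $1$, only when it sees a zero outside the span. Each such zero raises the dimension of the span. Hence
$$\mathcal R_{\mathcal H}(T)\le D+m=\tilde O(q+T/q)=\tilde O(T^\alpha),$$
using $\alpha\ge1/2$. Likewise, $\log|\mathcal H|=\tilde O(T^\alpha)$.

**Step 3: the zeros hide the clues.** Draw $s$, $\mathbf w$ and $x_1,\dots,x_T$ independently and uniformly. Use $h_{\mathbf u_s,\mathbf w}$, and give context $x$ the pattern with $i=\langle\mathbf w,x\rangle$. Offer all actions at zero cost. Every action $a\ne s$ now returns either $0$ or $1/2$.

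It suffices to treat a deterministic agent. Consider two auxiliary experiments.

- In the *masked* experiment, every non-zero reward is reported as $1/2$. It agrees with the real experiment until $s$ is first chosen.
- In the *blind* experiment, each play independently returns $0$ with probability $1/q$, and $1/2$ otherwise.

In the blind experiment, $s$ is played with probability at most $1/2$. More than $J$ zeros are observed with probability at most $1/8$.

We compare the two by the collision argument behind the leftover hash lemma [19]. In the masked experiment, condition on $s$ and the first $t-1$ rounds. Then $\mathbf w$ is uniform on the set $\mathcal W_t$ of vectors consistent with the observations.

Given $s$ and the contexts, an observation sequence has probability $|\mathcal W_t|q^{-m}$. At most $(T+1)^J$ sequences contain at most $J$ zeros. Therefore
$$\mathbb E\Big[\frac{\mathbf 1\{\text{at most }J\text{ zeros so far}\}}{|\mathcal W_t|}\Big]\le(T+1)^Jq^{-m}\le\frac1{64T^2}.$$
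Two distinct vectors have the same inner product with $x_t$ with probability $1/q$. So, for $\mathbf w$ uniform on $\mathcal W_t$,
$$\mathbb E_{x_t}\sum_{i\in\mathbb F_q}\Big(\mathbb P_{\mathbf w}(\langle\mathbf w,x_t\rangle=i)-\frac1q\Big)^2\le\frac1{|\mathcal W_t|}.$$
This bounds the mean squared difference between $1/q$ and the conditional probability of a zero, whichever action is chosen after seeing $x_t$.

Couple the two experiments optimally in each round. By the Cauchy–Schwarz inequality, the probability that they first separate in round $t$, with at most $J$ earlier zeros, is at most $1/(8T)$. Thus, in the real experiment, $s$ is played with probability at most $\frac12+\frac18+\frac18=\frac34$.

In each round, $h(x_t,s)=0$ with probability at most $1/q+q^{-m}\le1/8$. When $h(x_t,s)=1$, every other choice has regret at least $\Delta$. Consequently,
$$\mathcal R_{\rm ZI}(T)\ge\Delta T\Big(\frac14-\frac18\Big)=\tilde\Omega\big(T^{1-(1-\alpha)(1-\beta)}\big).\qquad∎$$
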